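# LOWER BOUNDS FOR INEXACT RESOLVENTS OF STRONG VECTOR EQUILIBRIUM PROBLEMS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The resolvent used by Farid and Kazmi for strong vector equilibrium problems regularizes along one direction of the ordering cone. We ask how far it extends when this direction is replaced by a vector-valued bilinear pairing $B$ and an error factor $\gamma\ge1$ is allowed. The underlying space is uniformly smooth and strictly convex, the cone is solid with a bounded base, and $B$ is normalized and uniformly positive. For diagonal $B$, we prove that a suitable convex body brings $\gamma$ arbitrarily close to $1$ if and only if the numerical range of $B$ is relatively super weakly compact. Otherwise one lower bound greater than $1$ holds for all convex bodies and all admissible monotone problems on them. Hence the ordered space is superreflexive exactly when no diagonal pairing has such a gap. For symmetric pairings on Hilbert space, noncommutativity is the only other obstruction. We also find the largest gap for multiplication pairings of given spread on $\ell_p$. For two model cones, we find the sharp growth of the eccentricity that a small error requires.

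KEYWORDS: Strong vector equilibrium problem; Resolvent; Lower bound; Superreflexive space; Super weakly compact set.

AMS Subject Classification: 47H05, 47J20, 46B03, 90C29.

## 1. INTRODUCTION

In what follows, $E\ne\{0\}$ is a real, uniformly smooth and strictly convex Banach space with normalized duality mapping $J$. Thus $E$ is reflexive, $E^*$ is uniformly convex and $J:E\to E^*$ is a bijection. The real Banach space $Y$ is ordered by a closed convex cone $P$ with $\operatorname{int}P\neq\emptyset$ and dual cone $P^*$. We assume that $P$ has a bounded base, and fix $\lambda_0\in Y^*$ and $c_0>0$ with
$$\lambda_0(y)\ge c_0\|y\|,\quad\forall y\in P.\tag{1.1}$$
In finite dimension this only says that $P$ is pointed. The set $C\subset E$ is always bounded, closed and convex, with $0\in C$. We call it a *convex body* if $0\in\operatorname{int}C$.

The strong vector form of the equilibrium problem of Blum and Oettli [3] asks for $x\in C$ with
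$$G(x,y)\in P,\quad\forall y\in C.\tag{1.2}$$
We call $G:C\times C\to Y$ *admissible* if $G(x,x)=0$, $G(x,y)+G(y,x)\in-P$, and $\lambda\circ G(x,\cdot)$ is convex and lower semicontinuous, for all $x,y\in C$ and $\lambda\in P^*$. The generalized mixed problem of Farid and Kazmi [6] has
$$G(x,y)=F(x,y)+\langle y-x,Ax\rangle+\psi(y,x)-\psi(x,x),$$
which is admissible under their hypotheses. Their algorithm rests on the resolvent
$$T_r(z)=\Big\{x\in C:\ G(x,y)+\frac er\langle y-x,Jx-Jz\rangle\in P,\ \forall y\in C\Big\},\tag{1.3}$$
where $e\in\operatorname{int}P$. For compact $C$, [6, Theorem 3.1] gives conditions under which $T_r$ is everywhere defined, single-valued and of firmly nonexpansive type.

A single direction $e$ leaves little room for vector problems. If $F=\psi=0$ and (1.3) is everywhere defined, then $G$ takes its values on the line $\mathbb Re$ (Remark 2.7). We therefore admit other regularizers that are bilinear in $y-x$ and $Jx-Jz$.

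**Definition 1.1.** The *numerical range* of a bounded bilinear mapping $B:E\times E^*\to Y$ is $W(B)=\{B(u,Ju):\|u\|=1\}$. We call $B$ a *pairing* if

(i) $\lambda_0(B(u,\xi))=\langle u,\xi\rangle$ for all $u,\xi$;

(ii) for some $\rho>0$, the closed ball of radius $\rho$ about each point of $W(B)$ lies in $P$.

For $f\in Y^*$, the operator $L_f$ on $E^*$ is defined by $\langle u,L_f\xi\rangle=f(B(u,\xi))$. The *spread* of $B$ is the supremum of $\lambda(w)/\lambda(w')$ over $\lambda\in P^*\setminus\{0\}$ and $w,w'\in W(B)$.

**Example 1.2.** Let $E=\ell_p$ or $\ell_p^n$, $1<p<\infty$. Choose $e_j\in P$ with $\lambda_0(e_j)=1$ and $\inf_j\operatorname{dist}(e_j,Y\setminus P)>0$. Then
$$B(u,\xi)=\sum_j u_j\xi_je_j\tag{1.4}$$
is a pairing in which each coordinate has its own direction. For $\zeta\in E^*$, put $Mx=(|x_j|^{p-1}\operatorname{sgn}x_j-\zeta_j)_j$. Then $G(x,y)=B(y-x,Mx)$ is admissible, and on a convex body the span of its values contains every $e_j$.

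**Definition 1.3.** For a pairing $B$, $r>0$ and $\gamma\geq1$, the *inexact resolvent* of $G$ is
$$T_r^\gamma(z)=\Big\{x\in C:\ G(x,y)+\frac1rB(y-x,Jx-Jz)\in P,\ \forall y\in\gamma^{-1}C\Big\}.\tag{1.5}$$
The set $C$ is *$\gamma$-resolvable* if, for some admissible $G$ and some $r>0$, we have $T_r^\gamma(z)\ne\emptyset$ for all $z\in E$. We put
$$\gamma(B)=\inf\{\gamma\geq 1:\ \text{some convex body is $\gamma$-resolvable}\}.$$

For $\gamma=1$ and $B(u,\xi)=\langle u,\xi\rangle e$, (1.5) is (1.3). If also $Y=\mathbb R$, it is the resolvent of Takahashi and Zembayashi [18], and in Hilbert space that of Combettes and Hirstoaga [5]. A lower bound for $\gamma(B)$ applies to every convex body and every admissible $G$, so no additional hypothesis on $G$ can remove it.

In 2012, Shan and Huang [14] studied a vector resolvent in Hilbert space, and Kazmi and Farid [9, 6] carried the construction to Banach spaces. Later, Uderzo [20] obtained existence results and error bounds for strong solutions by variational methods. These results are sufficient conditions. We know of no earlier lower bound for inexact strong resolvents.

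Starting from [6, Theorem 3.1], we determine when $\gamma(B)=1$ for two classes of pairings. For *diagonal* pairings, which include (1.4), this happens exactly when $W(B)$ is relatively super weakly compact (Theorem 3.3). This characterizes superreflexivity of $Y$ (Corollary 3.8). For symmetric pairings on Hilbert space, one must add that the operators $L_f$ commute (Corollary 3.9). Pairings outside these two classes are not classified here.

We then compute the largest value of $\gamma(B)$ over multiplication pairings of spread at most $\kappa$ on $\ell_p$ (Theorem 3.6). On $\ell_2$ it equals $(\kappa+1)/(2\sqrt\kappa)$. The proof also applies to compact sets, the setting of [6], and gives a sharp trade-off between error and eccentricity in finite dimension (Theorem 3.5, Corollary 3.10). For diagonal pairings with values in a Hilbert space, error $1+\varepsilon$ requires eccentricity $\exp(\Theta(1/\varepsilon))$ in the worst case (Theorem 3.7).

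Several ideas come from other fields. For $\gamma=1$, inequality (3.1) is the additivity underlying the $L$-structure theory of Alfsen and Effros [1]. Our renorming follows the extremal norms of Rota and Strang [13]. Lemma 3.2 estimates a Shtarkov sum [15] by indexing predictors by their mistake times, as in [2]. Related bounds appear in [12], and the link between regret and uniform convexity in [17]. The bisection in Theorem 3.3 resembles Horstein's scheme [8], and Theorem 3.5 adapts Cramér's ruin estimate [7].

## 2. PRELIMINARIES AND NOTATIONS

We write $\sigma_C(\xi)=\sup_{x\in C}\langle x,\xi\rangle$, and $\delta_*$ for the modulus of convexity of $E^*$. The *eccentricity* $\operatorname{ecc}(C)$ of a convex body is the least ratio $\varrho_2/\varrho_1$ with $\varrho_1\|\cdot\|\le\sigma_C\le\varrho_2\|\cdot\|$. The exponent conjugate to $p$ is $p'$, and $\mathbf u_j$ is the $j$-th unit vector.

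**Lemma 2.1.** [18] *Let $M:C\to E^*$ be monotone and continuous, and let $r>0$. For each $z\in E$ there is exactly one $x=R_rz\in C$ with*
$$\langle y-x,\,rMx+Jx-Jz\rangle\ge0,\quad\forall y\in C.$$
*The mapping $R_r$ is of firmly nonexpansive type, that is,*
$$\langle R_rz-R_rz',JR_rz-JR_rz'\rangle\le\langle R_rz-R_rz',Jz-Jz'\rangle.$$

**Definition 2.2.** [10] A bounded subset of a Banach space is *relatively super weakly compact* if its ultrapowers are relatively weakly compact. It is *super weakly compact* if it is also weakly closed, and it is then weakly compact. A space is superreflexive exactly when its unit ball is super weakly compact.

The following facts are stated in [10, Proposition 3.2, Theorem 2.2 and Proposition 2.1].

**Lemma 2.3.** *Let $K$ be a bounded subset of a Banach space.*

(i) [4] *$K$ fails to be relatively super weakly compact if and only if there is $\theta>0$ such that, for every $N$, some $y_1,\dots,y_N\in K$ satisfy*
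$$\operatorname{dist}(\operatorname{conv}\{y_j:j\le i\},\operatorname{conv}\{y_j:j>i\})\ge\theta,\quad1\le i<N.\tag{2.1}$$

(ii) [19] *If $K$ is relatively super weakly compact, its closed convex hull is super weakly compact.*

(iii) [11] *If $K$ is convex and super weakly compact, there is a uniformly convex $h:K\to[0,1]$. That is, for each $\varepsilon>0$ there is $\eta>0$ such that*
$$h\Big(\frac{y+y'}2\Big)\le\frac{h(y)+h(y')}2-\eta\quad\text{whenever }\|y-y'\|\ge\varepsilon.$$

**Definition 2.4.** A pairing is *diagonal* if, for some compact Hausdorff space $\Omega$, there is an isometric unital homomorphism from the real algebra $C(\Omega)$ into the operators on $E^*$ whose range contains every $L_f$. We write the action as $g\xi$, and denote by $l_f\in C(\Omega)$ the function corresponding to $L_f$.

This holds when the $L_f$ are multiplication operators on an $L_{p'}$ space. By Gelfand's theorem, it also holds when they are commuting self-adjoint operators on a Hilbert space.

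For a diagonal pairing, say that a closed set $F\subset\Omega$ *carries* $\xi$ if $g\xi=0$ whenever $g|_F=0$. Then $F$ carries every $g\xi$, and Tietze's theorem gives
$$\min_F|g|\,\|\xi\|\le\|g\xi\|\le\max_F|g|\,\|\xi\|.\tag{2.2}$$
If $\xi$ and $\xi'$ are carried by disjoint closed sets, then Urysohn's lemma gives
$$\|\xi\|\le\|\xi+\xi'\|=\|\xi-\xi'\|.\tag{2.3}$$
Every closed $F$ with nonempty interior carries a unit vector: take one in the range of a nonzero function that vanishes off $F$.

Define a weak\* continuous mapping $e:\Omega\to Y^{**}$ by $e(\omega)(f)=l_f(\omega)$. It plays the role of the directions $e_j$ in (1.4).

**Lemma 2.5.** *For a diagonal pairing, $W(B)$ and $e(\Omega)$ have the same weak\* closed convex hull $V\subset Y^{**}$, and $\|y\|\le1/c_0$ on $V$. If either set is relatively super weakly compact, then both are, and $V=\overline{\operatorname{conv}}\,W(B)\subset Y$ is super weakly compact.*

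*Proof.* For $\|u\|=1$, the functional $g\mapsto\langle u,gJu\rangle$ has norm one and takes the value $1$ at $g=1$. It is therefore positive, so $\sup_{W(B)}f\le\max l_f$. Conversely, let $\xi$ be a unit vector carried by $\{l_f\ge\max l_f-\eta\}$. By (2.2), $f(B(J^{-1}\xi,\xi))\ge\max l_f-\eta$. Thus the two hulls agree, and the norm bound follows from (1.1).

If either set is relatively super weakly compact, its norm closed convex hull is super weakly compact by Lemma 2.3(ii). That hull is weak\* closed, so it equals $V$ and contains the other set. □

For $\kappa>1$ and $\nu>1$, put
$$K_\nu(\kappa)=\max_{0\le\alpha\le1}\frac{(1-\alpha+\alpha\kappa^\nu)^{1/\nu}}{1-\alpha+\alpha\kappa}.\tag{2.4}$$
This number exceeds $1$, is continuous in $\nu$, and tends to $1$ as $\nu\to1$. Also $K_2(\kappa)=(\kappa+1)/(2\sqrt\kappa)$. Bounding $t^\nu$ by its chord on $[1,\kappa]$ gives Specht's inequality.

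**Lemma 2.6.** [16] *If a random variable $l$ takes its values in $[m,\kappa m]$, $m>0$, then $(\mathbb E\,l^\nu)^{1/\nu}\le K_\nu(\kappa)\,\mathbb E\,l$.*

**Remark 2.7.** (a) Let $G(x,y)=\langle y-x,Ax\rangle$ be admissible and let (1.3) be everywhere defined. Take $x\in C$ and $\lambda\in P^*$ with $\lambda(e)=1$, and put $Jz=Jx+r\lambda\circ Ax$. The $\lambda$-scalarization of (1.3) has the unique solution $x$, so $T_r(z)=\{x\}$. Hence $G(x,y)-\lambda(G(x,y))e\in P$. Applying a second such functional and exchanging the two shows that $\lambda(G(x,y))$ does not depend on $\lambda$. Thus $G(x,y)\in\mathbb Re$.

(b) The relaxation (1.5) keeps the inequality of [6, Lemma 3.2]. Let $G$ be admissible, let $x^*\in\gamma^{-1}C$ solve (1.2), and let $x\in T_r^\gamma(z)$. Taking $y=x^*$ and applying $\lambda_0$ gives $\langle x^*-x,Jx-Jz\rangle\ge0$. With $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, this reads $\phi(x^*,x)+\phi(x,z)\le\phi(x^*,z)$.

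## 3. MAIN RESULTS

Let $\mathcal I=\{\lambda\in P^*:\lambda_0-\lambda\in P^*\}$. By (1.1), $\mathcal I$ contains the ball of radius $c_0/2$ about $\lambda_0/2$. To *split* $\xi\in E^*$ by $\lambda\in\mathcal I$ is to replace it by the two vectors $L_\lambda\xi$ and $\xi-L_\lambda\xi$. In one *round*, every vector present is split, each by its own $\lambda$.

We first relate resolvability to the support function of $C$.

**Lemma 3.1.** *Let $B$ be a pairing and let $\gamma\ge1$.*

(i) *Suppose that $C$ is $\gamma$-resolvable. If $\lambda_1,\dots,\lambda_m\in P^*$ have sum $\lambda_0$, then*
$$\sum_{i=1}^m\sigma_C(L_{\lambda_i}\xi)\le\gamma\,\sigma_C(\xi),\quad\forall\xi\in E^*.\tag{3.1}$$
*If moreover $C$ is a convex body, then the $2^n$ vectors $\xi_t$ obtained from $\xi$ in any $n$ rounds satisfy*
$$\sum_t\|\xi_t\|\le\operatorname{ecc}(C)\,\gamma^n\|\xi\|.\tag{3.2}$$

(ii) *Suppose that*
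$$\sigma_C(L_\lambda\xi)\le\gamma\langle x,L_\lambda\xi\rangle\quad\text{whenever }\lambda\in P^*,\ x\in C,\ \langle x,\xi\rangle=\sigma_C(\xi).\tag{3.3}$$
*Let $G(x,y)=B(y-x,Mx)$ with $M$ as in Lemma 2.1. Then $R_rz\in T_r^\gamma(z)$ for all $r>0$ and $z\in E$. In particular, taking $M=0$, $C$ is $\gamma$-resolvable.*

*Proof.* (i) Fix $y_1,\dots,y_m\in\gamma^{-1}C$. For $t>0$ choose $x\in T_r^\gamma(J^{-1}(t\xi))$. By (1.5) and the monotonicity of $G$,
$$t\langle y_i-x,L_{\lambda_i}\xi\rangle\le-r\lambda_i(G(y_i,x))+\langle y_i-x,L_{\lambda_i}Jx\rangle.$$
The right side is bounded above for $x\in C$, because a convex lower semicontinuous function is bounded below on the weakly compact set $C$. Since $\sum_iL_{\lambda_i}=I$, summing gives
$$\sum_i\langle y_i,L_{\lambda_i}\xi\rangle\le\sigma_C(\xi)+O(1/t).$$
Let $t\to\infty$ and take suprema over the $y_i$ to obtain (3.1). Iteration gives $\sum_t\sigma_C(\xi_t)\le\gamma^n\sigma_C(\xi)$, and (3.2) follows.

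(ii) Put $x=R_rz$ and $\xi=Jz-Jx-rMx$, so that $\langle x,\xi\rangle=\sigma_C(\xi)$. The expression in (1.5) equals $r^{-1}B(x-y,\xi)$. For $y\in\gamma^{-1}C$, every $\lambda\in P^*$ is nonnegative on it by (3.3). Hence it lies in $P$. □

All our upper bounds are proved through (3.3). They therefore come with a single-valued selection of firmly nonexpansive type.

Suppose now that $B$ is diagonal and that the set $V$ of Lemma 2.5 is super weakly compact. Put
$$\Lambda=\{\lambda\in P^*:\|\lambda\|=c_0/2\},\qquad a=\rho c_0/2,\qquad c_1=\|\lambda_0\|+c_0/2.$$
For $\lambda\in\Lambda$ we have $a\le\lambda\le1/2$ on $V$. Thus $\lambda$ and $\lambda_0-\lambda$ have norm at most $c_1$, map $V$ into $[a,1]$, and have sum $1$ on $V$.

A *tree of height $n$* assigns an element of $\Lambda$ to each binary word of length less than $n$. For $t\in\{0,1\}^n$ and $i\le n$, let $\lambda$ be the element assigned to $t_1\dots t_{i-1}$. Put $\mu_{t,i}=\lambda$ if $t_i=1$, and $\mu_{t,i}=\lambda_0-\lambda$ otherwise. Finally, put $w_t(y)=\prod_{i\le n}\mu_{t,i}(y)$.

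**Lemma 3.2.** *In this setting, for each $\beta>0$ there is an integer $d$ such that every tree of every height $n$ satisfies*
$$\sum_t\sup_{y\in V}w_t(y)\le a^{-d}(n+1)^d(1+\beta)^n.$$

*Proof.* We run a shrinking projection method inside $V$. Take $h$ from Lemma 2.3(iii), let $\eta$ correspond to $\varepsilon=\beta a/c_1$, and put $d=\lceil1/\eta\rceil$. In each nonempty convex $U\subset V$ choose a point $v(U)$ with $h(v(U))\le\inf_Uh+\eta$.

Given $S\subset\{1,\dots,n\}$ and a word $t$, put $U_0=V$. For $i\in S$, put
$$U_i=\{y\in U_{i-1}:\ \mu_{t,i}(y)\ge(1+\beta)\mu_{t,i}(v(U_{i-1}))\},\tag{3.4}$$
provided this set is nonempty. In all other cases put $U_i=U_{i-1}$. Define
$$Q_S(t)=\prod_{i\le n}\mu_{t,i}(v(U_{i-1})).$$
For fixed $S$, the set $U_{i-1}$ depends only on $t_1,\dots,t_{i-1}$. Summing over $t_n,\dots,t_1$ in turn gives $\sum_tQ_S(t)=1$.

Now fix $t$ and $y\in V$. Build $S$ inductively, including $i$ exactly when $y$ satisfies the inequality in (3.4). Then $y\in U_i$ for all $i$, and
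$$w_t(y)\le a^{-|S|}(1+\beta)^nQ_S(t).$$
Let $i\in S$ and $y'\in U_i$. Then $\|y'-v(U_{i-1})\|\ge\beta a/c_1$, and the midpoint of these two points lies in $U_{i-1}$. Hence
$$h(y')\ge2\inf_{U_{i-1}}h+2\eta-h(v(U_{i-1}))\ge\inf_{U_{i-1}}h+\eta.$$
Since $0\le h\le1$, we get $|S|\le d$. Therefore
$$\sup_Vw_t\le a^{-d}(1+\beta)^n\sum_{|S|\le d}Q_S(t).$$
There are at most $(n+1)^d$ such sets $S$, and summing over $t$ finishes the proof. □

**Theorem 3.3.** *Let $B$ be a diagonal pairing.*

(i) *If $W(B)$ is relatively super weakly compact, then for every $\gamma>1$ some symmetric convex body satisfies (3.3). Thus $\gamma(B)=1$.*

(ii) *Otherwise $\gamma(B)\ge1+\frac12\delta_*(c_0\theta/32)>1$, where $\theta$ is the constant of Lemma 2.3(i) for $e(\Omega)$.*

*Proof.* (i) Put $\varepsilon=a(1-1/\gamma)$ and define
$$\pi_n(\xi)=\sup\sum_t\|(w_t\circ e)\xi\|,\qquad\sigma(\xi)=\sum_{n\ge0}(1+\varepsilon)^{-n}\pi_n(\xi),\tag{3.5}$$
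where the supremum is over trees of height $n$, and $\pi_0=\|\cdot\|$. Since $e(\Omega)\subset V$, Lemma 3.2 with $\beta=\varepsilon/2$ shows that $\sigma$ is an equivalent norm on $E^*$. By reflexivity, $\sigma=\sigma_C$ for a symmetric convex body $C$. Since $C(\Omega)$ is commutative, $\sigma(g\xi)\le\|g\|_\infty\sigma(\xi)$.

Let $\lambda\in\Lambda$ and $l=l_\lambda$. Joining two trees under a root labelled $\lambda$ gives $\pi_n(l\xi)+\pi_n((1-l)\xi)\le\pi_{n+1}(\xi)$. Hence
$$\sigma(l\xi)+\sigma((1-l)\xi)\le(1+\varepsilon)\sigma(\xi).$$
Also $\sigma(\xi)\le\sigma(l\xi)/a$, because $l\ge a$. If $x\in C$ and $\langle x,\xi\rangle=\sigma(\xi)$, then
$$\langle x,l\xi\rangle\ge\sigma(\xi)-\sigma((1-l)\xi)\ge\sigma(l\xi)-\varepsilon\sigma(\xi)\ge(1-\varepsilon/a)\sigma(l\xi)=\gamma^{-1}\sigma(l\xi).$$
By homogeneity in $\lambda$, this proves (3.3).

(ii) By Lemma 2.5, $e(\Omega)$ is not relatively super weakly compact, so $\theta$ exists. Put $\eta=c_0\theta/16$ and fix $n$. We construct $n$ rounds in which every split increases the total norm by a fixed factor.

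First, put $R=4^{n+1}$ and choose $N$ with $(1-\delta_*(2/R))^{N-1}R<1$. Take $\omega_1,\dots,\omega_N$ such that the points $e(\omega_j)$ satisfy (2.1). By the theorems of Hahn–Banach and Goldstine, for each $i<N$ there is $f_i\in Y^*$ with $\|f_i\|\le1$ and
$$l_{f_i}(\omega_j)-l_{f_i}(\omega_k)>\theta/2,\quad j\le i<k.$$
Put $\lambda_i=\lambda_0/2+c_0f_i/4\in\mathcal I$ and $g_i=l_{\lambda_i}$. Then $1/4\le g_i\le3/4$ by Lemma 2.5. Choose closed neighbourhoods $F_j$ of $\omega_j$ such that
$$g_i(\omega)-g_i(\omega')\ge2\eta\quad\text{for }\omega\in F_j,\ \omega'\in F_k,\ j\le i<k.\tag{3.6}$$
These sets are pairwise disjoint. Let $\zeta_j$ be a unit vector carried by $F_j$, and put $s_j=\|\zeta_1+\dots+\zeta_j\|$. By (2.3), the $s_j$ are nondecreasing and $s_j\le(1-\delta_*(2/s_{j+1}))s_{j+1}$. If $s_N\le R$, this would give $1=s_1\le(1-\delta_*(2/R))^{N-1}R$. Hence $\zeta=\sum_j\zeta_j$ has norm greater than $R$.

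Next, let $\xi$ arise from $\zeta$ by at most $n$ splits with functionals $\lambda_i$. Then $\xi=w\zeta$ with $4^{-n}\le w\le1$. Thus $\|\xi\|\ge4$ and $\|w\zeta_j\|\le\|\xi\|/4$. Take the least $i$ for which $\xi'=\sum_{j\le i}w\zeta_j$ has norm at least $\|\xi\|/4$. Then $\|\xi'\|\le\|\xi\|/2$, so $i<N$ and $\|\xi-\xi'\|\ge\|\xi\|/2$.

For any real $c$, (3.6) shows that $|g_i-c|\ge\eta$ either on $\bigcup_{j\le i}F_j$ or on $\bigcup_{j>i}F_j$. By (2.2) and (2.3),
$$\|(g_i-c)\xi\|\ge\eta\|\xi\|/4,\quad\forall c\in\mathbb R.\tag{3.7}$$
Split $\xi$ by this $\lambda_i$. To estimate the gain, rescale so that $\|\xi\|=1$, and write $g_i\xi=\alpha u$ and $(1-g_i)\xi=\alpha'u'$ with unit vectors $u,u'$ and $\alpha,\alpha'\in[1/4,3/4]$. By (3.7),
$$\|u-u'\|=\Big(\frac1\alpha+\frac1{\alpha'}\Big)\Big\|\Big(g_i-\frac\alpha{\alpha+\alpha'}\Big)\xi\Big\|\ge\frac\eta2.$$
Consequently
$$1=\|\alpha u+\alpha'u'\|\le\tfrac14\|u+u'\|+\alpha+\alpha'-\tfrac12\le\alpha+\alpha'-\tfrac12\delta_*(\eta/2).$$

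Finally, $n$ such rounds multiply the total norm by at least $(1+\frac12\delta_*(\eta/2))^n$. By (3.2), this is at most $\operatorname{ecc}(C)\gamma^n$ for every $\gamma$-resolvable convex body $C$. Letting $n\to\infty$ proves the bound. □

In Hilbert space, noncommutativity also forces a gap.

**Theorem 3.4.** *Let $E=E^*$ be a Hilbert space and let $B$ be a symmetric pairing. Then*
$$\gamma(B)\ge\big(1+\|L_\lambda L_\mu-L_\mu L_\lambda\|^2\big)^{1/4},\quad\forall\lambda,\mu\in\mathcal I.$$

*Proof.* Let $C$ be a $\gamma$-resolvable convex body and let $\sigma=\sigma_C$. Since $I-L_\lambda L_\mu=(I-L_\lambda)L_\mu+(I-L_\mu)$, two applications of (3.1) give
$$\sigma(L_\lambda L_\mu\xi)+\sigma(\xi-L_\lambda L_\mu\xi)\le\gamma\sigma(L_\mu\xi)+\sigma(\xi-L_\mu\xi)\le\gamma^2\sigma(\xi).$$
The same holds with $\lambda$ and $\mu$ exchanged. Put $N=L_\lambda L_\mu-L_\mu L_\lambda$ and $D_\pm=(I\pm N)/2$. Averaging the two inequalities and using sublinearity gives
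$$\sigma(D_+\xi)+\sigma(D_-\xi)\le\gamma^2\sigma(\xi).$$
The operators $L_f$ are self-adjoint, so $N^*=-N$. Hence $D_+$ and $D_-$ commute, and $D_\pm^*D_\pm=(I+N^*N)/4$. Each of the $2^n$ products of $n$ factors $D_\pm$ therefore sends $\xi$ to a vector of norm $2^{-n}\|(I+N^*N)^{n/2}\xi\|$. Iteration yields $(1+\|N\|^2)^{n/2}\le\operatorname{ecc}(C)\gamma^{2n}$. Let $n\to\infty$. □

We turn to the exact size of the gap. For $\kappa>1$, order $Y=\ell_1$ by
$$P_\kappa=\Big\{y:\ \sum_jy_j\ge\frac{\kappa-1}{\kappa+1}\|y\|_1\Big\}=\Big\{y:\ \sum_jl_jy_j\ge0,\ \forall l\in[1,\kappa]^{\mathbb N}\Big\},$$
and put $\lambda_0(y)=\sum_jy_j$. The dual cone consists of the nonnegative multiples of elements of $[1,\kappa]^{\mathbb N}$. On $E=\ell_p$ or $\ell_p^n$, $n\ge2$, the choice $e_j=\mathbf u_j$ in (1.4) gives the pairing $B_\kappa(u,\xi)=(u_j\xi_j)_j$, whose spread is $\kappa$. In the next theorem $C$ need not have interior points.

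**Theorem 3.5.** *Let $1<s<\infty$, and let $C$ be $K_{s'}(\kappa)$-resolvable for $B_\kappa$. If $a_1\mathbf u_1,\dots,a_n\mathbf u_n\in C$, then*
$$c_s\sum_{j\le n}t_ja_j\mathbf u_j\in C\quad\text{whenever }t_j\ge0,\ \sum_jt_j^s\le1,$$
*where $c_s=(\kappa s)^{1-s'}(1-s^{-s'})$ does not depend on $n$.*

*Proof.* Put $\nu=s'$ and $\gamma=K_\nu(\kappa)$. For $\xi\in E^*$, put $b_j=\max\{a_j\xi_j,0\}$. By Hölder's inequality and separation, it suffices to show that $\sigma_C(\xi)\ge c_s\|b\|_\nu$. We may assume that $\|b\|_\nu=1$.

Let $\alpha$ attain the maximum in (2.4), and put $m=1-\alpha+\alpha\kappa$. Let $Z_{k,j}$, for $k\ge1$ and $j\le n$, be independent random variables equal to $\kappa/m$ with probability $\alpha$ and to $1/m$ otherwise. Then $\mathbb EZ_{k,j}=1$ and $\mathbb EZ_{k,j}^\nu=\gamma^\nu$.

Put $\xi^{(0)}=\xi$, and obtain $\xi^{(k)}$ by multiplying $\xi^{(k-1)}$ coordinatewise by $(Z_{k,1},\dots,Z_{k,n},1,1,\dots)$. This random sequence takes finitely many values, all in $P_\kappa^*$, and its mean is $\lambda_0$. By (3.1), $S_k=\gamma^{-k}\sigma_C(\xi^{(k)})$ is a nonnegative supermartingale. Since $0$ and $a_j\mathbf u_j$ lie in $C$,
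$$S_k\ge X_{k,j}:=\gamma^{-k}b_jZ_{1,j}\cdots Z_{k,j}.$$

For each $j$, the sequence $(X_{k,j}^\nu)_k$ is a martingale. It tends to $0$ almost surely, since $\sum_k\mathbb EX_{k,j}<\infty$. Let $\tau_j$ be the first $k$ with $X_{k,j}\ge s$. Up to that time $X_{k,j}\le\kappa s$, so optional stopping and bounded convergence give $\mathbb E[X_{\tau_j,j}^\nu;\tau_j<\infty]=b_j^\nu$. Hence
$$\mathbb P(\tau_j<\infty)\le s^{-\nu}b_j^\nu,\qquad\mathbb E[X_{\tau_j,j};\tau_j<\infty]\ge(\kappa s)^{1-\nu}b_j^\nu.$$
Stop $S_k$ at $\min_j\tau_j$, and keep only the disjoint events on which exactly one $\tau_j$ is finite. By independence of the coordinates,
$$\sigma_C(\xi)\ge\sum_j\mathbb E[X_{\tau_j,j};\tau_j<\infty]\;\mathbb P(\tau_i=\infty,\ \forall i\ne j)\ge(\kappa s)^{1-\nu}(1-s^{-\nu}).\qquad\square$$

**Theorem 3.6.** *Let $1<p<\infty$ and $\kappa>1$.*

(i) *Let $E=L_p$ over a $\sigma$-finite measure. Let $B$ be a pairing of spread at most $\kappa$ for which every $L_f$ is a multiplication operator. Then the unit ball satisfies (3.3) with $\gamma=K_{p'}(\kappa)$.*

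(ii) *On $\ell_p$ we have $\gamma(B_\kappa)=K_{p'}(\kappa)$.*

*Proof.* (i) Let $\|x\|\le1$ and $\langle x,\xi\rangle=\|\xi\|=1$. Then $x\xi=|\xi|^{p'}$ is a probability density. For $\lambda\in P^*\setminus\{0\}$, let $L_\lambda$ be multiplication by $l$. Since $\lambda(B(u,Ju))=\int l|u|^p$ for all unit vectors $u$, we have $0<\operatorname{ess\,sup}l\le\kappa\operatorname{ess\,inf}l$. By Lemma 2.6,
$$\|l\xi\|\le K_{p'}(\kappa)\int l|\xi|^{p'}=K_{p'}(\kappa)\langle x,l\xi\rangle.$$

(ii) The upper bound follows from (i). Suppose that a convex body $C$ is $\gamma$-resolvable with $\gamma<K_{p'}(\kappa)$. Choose $s>p$ with $K_{s'}(\kappa)\ge\gamma$, so that $C$ is $K_{s'}(\kappa)$-resolvable. Let $C$ contain the ball of radius $\varrho$ about $0$. Theorem 3.5, with $a_j=\varrho$ and $t_j=n^{-1/s}$, gives a point of $C$ of norm $c_s\varrho\,n^{1/p-1/s}$ for every $n$. This contradicts the boundedness of $C$. □

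Even when $\gamma(B)=1$, a small error may require a very eccentric body.

**Theorem 3.7.** (i) *Let $Y$ be a Hilbert space and let $B$ be diagonal. There is a constant $c$ such that, for every $\gamma\in(1,2]$, some convex body with $\log\operatorname{ecc}(C)\le c/(\gamma-1)$ satisfies (3.3).*

(ii) *Let $Y=\mathbb R\oplus_2\ell_2$, $P=\{(\alpha,v):\alpha\ge\|v\|\}$ and $\lambda_0(\alpha,v)=\alpha$. There are a diagonal pairing on $\ell_2$ and a constant $b>0$ such that, for $1<\gamma\le1+b/2$, every $\gamma$-resolvable convex body satisfies*
$$\log\operatorname{ecc}(C)\ge\frac{b^2}{8(\gamma-1)}.$$
*For this pairing, no convex body is $1$-resolvable.*

*Proof.* (i) We sharpen Lemma 3.2 by Zinkevich's gradient argument [21]. Identify $Y^*$ with $Y$, and fix a tree of height $n\geq1$ and a point $y_1\in V$. Along a word $t$, put $q_i=\mu_{t,i}/\mu_{t,i}(y_i)$, and let $y_{i+1}$ be the metric projection of $y_i+n^{-1/2}q_i$ onto $V$. Then $\|q_i\|\le c_1/a$, and for $y\in V$,
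$$\log\frac{\mu_{t,i}(y)}{\mu_{t,i}(y_i)}\le\langle y-y_i,q_i\rangle\le\frac{\sqrt n}2\big(\|y-y_i\|^2-\|y-y_{i+1}\|^2\big)+\frac{\|q_i\|^2}{2\sqrt n}.$$
Thus $w_t(y)\le\exp(c_2\sqrt n)\prod_i\mu_{t,i}(y_i)$, with $c_2$ independent of $n$ and of the tree. The products sum to $1$ over $t$, because $y_i$ depends only on $t_1,\dots,t_{i-1}$. The body defined by (3.5) therefore satisfies
$$\operatorname{ecc}(C)\le\sum_{n\ge0}(1+\varepsilon)^{-n}\exp(c_2\sqrt n)\le\frac{\exp\big(c_2^2/(2\log(1+\varepsilon))\big)}{1-(1+\varepsilon)^{-1/2}}.$$
Since $a(\gamma-1)/2\le\varepsilon\le1$, the claim follows.

(ii) Index the coordinates of $E=\ell_2$ by the sign vectors $\epsilon\in\{\pm1\}^d$, $d\ge1$, and use (1.4) with $e_\epsilon=(1,\epsilon/(2\sqrt d))$. Fix $d$, and let $\xi$ equal $2^{-d/2}$ on $\{\pm1\}^d$ and $0$ elsewhere. For each $i\le d$, perform $d$ rounds with the functional $(\alpha,v)\mapsto(\alpha+v_i)/2$, which lies in $\mathcal I$.

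Consider the two probability distributions
$$Q_{\pm}(t)=\prod_{k\le d}\frac12\Big(1\pm\frac{t_k}{2\sqrt d}\Big),\quad t\in\{\pm1\}^d.$$
The vectors obtained after these $d^2$ rounds are indexed by $(t^1,\dots,t^d)$ and have entries $2^{-d/2}\prod_iQ_{\epsilon_i}(t^i)$. Their norms add up to $\Sigma^d$, where
$$\Sigma=\sum_t\Big(\frac{Q_+(t)^2+Q_-(t)^2}2\Big)^{1/2}\ge\sqrt{1+\Delta^2},\qquad\Delta=\frac12\sum_t|Q_+(t)-Q_-(t)|.$$
Here we applied the triangle inequality to the plane vectors $\frac12(Q_++Q_-,|Q_+-Q_-|)$. Moreover,
$$\Delta\ge1-\sum_t\sqrt{Q_+(t)Q_-(t)}=1-\Big(1-\frac1{4d}\Big)^{d/2}\ge1-\exp(-1/8).$$
So $\log\Sigma\ge b$ for an absolute constant $b>0$. By (3.2),
$$\log\operatorname{ecc}(C)\ge bd-(\gamma-1)d^2.$$
For $\gamma>1$ take $d=\lfloor b/(2(\gamma-1))\rfloor$, and for $\gamma=1$ let $d\to\infty$. □

We close with three consequences.

**Corollary 3.8.** *For $Y$, $P$ and $\lambda_0$ as in Section 1, and for $1<p<\infty$, the following are equivalent:*

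(i) *$Y$ is superreflexive;*

(ii) *$\gamma(B)=1$ for every diagonal pairing on every uniformly smooth, strictly convex space;*

(iii) *$\gamma(B)=1$ for every pairing (1.4) on $\ell_p$.*

*Proof.* Bounded subsets of a superreflexive space are relatively super weakly compact, so (i) implies (ii) by Theorem 3.3. Clearly (ii) implies (iii).

If (i) fails, then $\ker\lambda_0$ is not superreflexive. By Lemma 2.3(i), its unit ball contains a countable set $\{y_j\}$ that is not relatively super weakly compact. Take $\bar e\in\operatorname{int}P$ with $\lambda_0(\bar e)=1$, and put $e_j=\bar e+\varrho y_j$ with $\varrho>0$ small. Then (1.4) is a pairing whose numerical range contains every $e_j$. Theorem 3.3(ii) gives $\gamma(B)>1$. □

**Corollary 3.9.** *A symmetric pairing on a Hilbert space has $\gamma(B)=1$ if and only if the operators $L_f$ commute and $W(B)$ is relatively super weakly compact.*

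*Proof.* Since $\mathcal I$ spans $Y^*$, Theorem 3.4 shows that commutativity is necessary. When it holds, $B$ is diagonal and Theorem 3.3 applies. □

**Corollary 3.10.** *Let $1<p\le s<\infty$ and $\kappa>1$. For $B_\kappa$ on $\ell_p^n$, the infimum of $\operatorname{ecc}(C)$ over all $K_{s'}(\kappa)$-resolvable convex bodies lies between $c_s\,n^{1/p-1/s}$ and $n^{1/p-1/s}$.*

*Proof.* The lower bound follows from Theorem 3.5, as in the proof of Theorem 3.6(ii). The unit ball of $\ell_s^n$ has eccentricity $n^{1/p-1/s}$ in $\ell_p^n$. Condition (3.3) does not involve the norm of $E$, so this ball satisfies it with $\gamma=K_{s'}(\kappa)$ by Theorem 3.6(i). □
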